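# When Does Predicting the Masked Word Reveal the Parse Tree?

Claude

*Autonomous unpublished manuscript*

## Abstract

On text drawn from a probabilistic context-free grammar (PCFG), the Inside-Outside algorithm is an optimal masked-word predictor. We prove a converse for long sentences from irreducible PCFGs (strongly connected, branching and aperiodic), however ambiguous. Each such grammar has a constant $\sigma\ge0$ with the following property. With high probability over a single sentence of length $L$, the pointwise mutual information between every span and its context is $\sigma d\pm O(\sqrt{d\log L}+\log L)$, where $d$ is the distance between the span's two ends in the hidden parse tree.

When $\sigma>0$, this has three consequences. (a) An optimal masked-word predictor yields, without knowledge of the grammar, a bracketing in which each span crosses only $O(\log L)$ true constituents. (b) For any model with excess span-masking loss $\varepsilon$, an untrained linear probe on its log-probabilities recovers tree depth within windows of radius $\ell$, up to the scale $\sigma$, with small average relative error when $1\ll\ell\ll\varepsilon^{-2}$. (c) Constituents sampled from any other polynomial-size PCFG cross $O(\Delta+\log L)$ true constituents in expectation, where $\Delta$ is the KL divergence between the two sentence distributions. The condition $\sigma>0$ is necessary for (c). It is stable under perturbation, and it holds once two kinds of paired punctuation are added to any irreducible grammar.

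## 1 Introduction

Probes recover distances and depths in parse trees from language models that were trained only to fill in missing words (Hewitt and Manning, 2019; Vilares et al., 2020). Zhao et al. (2023) proposed an explanation in the setting of PCFGs. They showed that transformers can run the Inside-Outside algorithm and that this algorithm minimizes the masked language modeling (MLM) loss. They also found parse trees in models trained on PCFG text.

Their theorems show that parsing is sufficient for prediction. They leave open whether a model could reach the same loss by some route that carries no trace of the tree.

> *(Qs 1): Does low loss alone force a model's predictions to encode the parse tree? How low must the loss be?*

There is a basic obstacle. The loss depends only on the distribution of sentences, and grammars with different trees can generate the same distribution. Maximizing likelihood is also known to be an unreliable way to find linguistic trees (Carroll and Charniak, 1992). So we must first ask what could be forced at all.

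> *(Qs 2): If two grammars predict words about equally well, must they parse alike?*

### 1.1 This paper

We answer both questions for the large-scale structure of long sentences from irreducible PCFGs. The main result (Theorem 3.1) is that **pointwise mutual information counts constituents**. The information shared by two adjacent spans is, up to lower-order fluctuations, a constant $\sigma$ times the number of constituents that join them. The statement concerns one sampled sentence and its own hidden tree. It needs no rank, identifiability or unambiguity assumption.

For Qs 1, this information is a signed sum of masked-word log-probabilities. If $\sigma>0$, an optimal predictor therefore reveals the tree up to $O(\log L)$ crossing brackets per span (Corollary 3.2). A model of any architecture with excess loss $\varepsilon$ reveals depths up to scale about $\varepsilon^{-2}$, under span masking or next-word prediction (Theorem 3.3). Under BERT's independent masking we reach only scale about $\log(1/\varepsilon)$.

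For Qs 2, we show that if $\sigma>0$, a competing grammar pays in likelihood for its crossing brackets, beyond a logarithmic allowance per span (Theorem 4.1). This linear price is optimal up to constants, and there is no such price if $\sigma=0$ (Theorem 4.2). Section 4.3 studies which grammars have $\sigma>0$. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 PCFG and parsing

A PCFG $\mathcal G$ has in-terminals $\mathcal I$, including a root $S$, and pre-terminals $\mathcal P$. In-terminals have rules $A\to BC$ with $B,C\in\mathcal I\cup\mathcal P$. Pre-terminals emit single words.

**Definition 2.1.** $\mathcal G$ is *irreducible* if, using rules of positive probability:

1. every in-terminal can be reached from every in-terminal;
2. some rule $A\to BC$ has both $B,C\in\mathcal I$;
3. every in-terminal yields strings of all sufficiently large lengths.

We draw a tree $T$ and its sentence $w$ from $\mathcal G$ conditioned on length $L$, and write $P$ for the law of $w$. Logarithms are natural. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\mathcal G$.

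**Depth and distance.** The span $(i,j]$ carries the words $w_{i:j}=w_{i+1}\cdots w_j$. It *straddles* the gap $t$ if $i<t<j$. A *constituent* is the span of an in-terminal node. Define
$$D(i,t,j)=\#\{\text{constituents of }T\text{ that straddle }t\text{ and lie inside }(i,j]\}.$$
Thus $D(0,t,L)$ is the depth of the least common ancestor of $w_t$ and $w_{t+1}$. Its increments are the probing target of Zhao et al. (2023).

The quantity
$$d(i,j)=D(0,i,j)+D(i,j,L)$$
counts the constituents that straddle exactly one of $i$ and $j$. For $0<i<j<L$, it is the distance in $T$ between the nodes that split at $i$ and at $j$.

Two spans *cross* if they overlap and neither contains the other. Let $\mathrm{cross}(i,j)$ be the number of constituents of $T$ that cross $(i,j]$. Then $\mathrm{cross}(i,j)\le d(i,j)$.

**Critical form.** Let $y_A(x)=\sum_m\Pr[A\text{ yields }m\text{ words}]\,x^m$. We use the Drmota–Lalley–Woods theorem (Flajolet and Sedgewick, 2009, Theorems VII.5 and VII.6). For an irreducible grammar, it says that the series $y_A$, $A\in\mathcal I$, have a common finite radius of convergence $\rho$ and are finite at $\rho$. Their coefficients are asymptotic to positive multiples of $\rho^{-m}m^{-3/2}$.

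Multiply each $\Pr[A\to BC]$ by $y_B(\rho)y_C(\rho)/y_A(\rho)$. The result is a PCFG with the same law of trees at each fixed length. We always work with this *critical form*. For $A\in\mathcal I$, its length probabilities $z_A(m)$ satisfy
$$\sum_m z_A(m)=1,\qquad z_A(m)\sim c_A\,m^{-3/2},\qquad c_A>0.\tag{1}$$

### 2.2 Masked language modeling

A *model* $q$ maps a partly masked sentence of length $L$ and a masked position $s$ to a distribution over words. Its *excess loss* is
$$\varepsilon=\mathbb E\log\frac{P(w_s\mid\text{visible words})}{q(w_s\mid\text{visible words})}.$$
Here $s$ is uniform in $\{1,\dots,L\}$. We consider three ways to choose the mask. In the first two, $\ell$ is a scale parameter, $k$ is uniform in $\{1,\dots,2\ell\}$, and ranges are clipped to the sentence.

- **Span masking:** mask positions $s,\dots,s+k-1$.
- **Next-word prediction:** show only the $k-1$ words before $s$.
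- **Independent masking:** mask $s$, and mask each other position independently with probability $p\in(0,1)$.

### 2.3 Pointwise mutual information

For discrete random variables, define
$$\mathrm{pmi}(U;U'\mid U'')=\log\frac{\Pr[U,U'\mid U'']}{\Pr[U\mid U'']\,\Pr[U'\mid U'']},$$
evaluated at the realized values. For a set $V$ of positions outside $(i,j]$, write
$$\mathrm{pmi}_V(i,t,j)=\mathrm{pmi}(w_{i:t};w_{t:j}\mid w_V).$$

## 3 Parsing from Masked-Word Predictions

### 3.1 Pointwise mutual information counts constituents

A *context* is a derivation tree with one in-terminal leaf left unexpanded. Its *spine* is the path from the root to that leaf, and its *height* is the number of edges on the spine. Its *weight* is the product of its rule probabilities. It yields two strings, one on each side of the spine.

A *loop* is a context $S\Rightarrow xSy$ of positive height with no other $S$ on its spine. In critical form the weights of all loops sum to one (Appendix A.1). Nest $n$ independent loops to obtain $S\Rightarrow X_nSY_n$, and let $\tau_n$ be the total height. Set
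$$I_n=I(X_n;Y_n),\qquad \kappa=\lim_{n\to\infty}\frac{I_n}{n},\qquad \sigma=\frac{\kappa}{\mathbb E\tau_1}.$$
So $\sigma$ is the information per node shared by the two sides of a long spine. We call an irreducible grammar *informative* if $\sigma>0$.

**Theorem 3.1.** Let $\mathcal G$ be irreducible. Fix $0\le i<t<j\le L$, a set $V$ of positions outside $(i,j]$, and $u\ge\log L$. With probability at least $1-Ce^{-u}$,
$$\bigl|\mathrm{pmi}_V(i,t,j)-\sigma D(i,t,j)\bigr|\le C\Bigl(\sqrt{D(i,t,j)\,u}+u\Bigr).$$

Taking $u=6\log L$ gives the bound for all triples at once, with one prescribed $V$ for each, with probability $1-O(L^{-3})$.

*Proof sketch.* The probabilities in $\mathrm{pmi}$ are sums over all parses, and the true parse may have exponentially small posterior probability. We therefore never condition on the whole tree. We use only that revealing a hidden variable with a short description changes a log-probability by about the length of that description.

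Revealing one node isolates the largest constituent in the window that straddles $t$. Revealing $O(\log L)$ more bits reduces this constituent to a sequence of loops. Revealing two lengths then splits the information of a sequence of loops into two independent parts. The errors from repeated splitting are independent within each scale, and their fluctuations sum to order $\sqrt D$. ∎

### 3.2 An optimal predictor is a parser

Let $\mathrm{score}(i,j)=\mathrm{pmi}(w_{i:j};\,w_{0:i},w_{j:L})$. A model with $\varepsilon=0$ under independent masking is correct on every mask, so it provides all these scores by the chain rule.

**Corollary 3.2.** Let $\mathcal G$ be informative. With probability $1-O(L^{-2})$, both of the following hold.

1. Every span satisfies $|\mathrm{score}(i,j)-\sigma d(i,j)|\le C\bigl(\sqrt{d(i,j)\log L}+\log L\bigr)$.
2. Suppose all scores are known to within $\eta$. Choose a binary bracketing that minimizes the largest estimated score among its spans of two or more words. Then each of its spans has $\mathrm{cross}(i,j)\le C(\eta+\log L)$.

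The bracketing is found by a min-max version of CYK, which uses neither the grammar nor $\sigma$. For comparison, cutting the sentence in two at a uniformly random gap produces $\Omega(\sqrt L)$ crossings on average (Appendix B.2).

### 3.3 Towards imperfect models

Fix a radius $2\le\ell\le L$. For a gap $t$, let $i=\max(t-\ell,0)$, $j=\min(t+\ell,L)$ and $D_\ell(t)=D(i,t,j)$. Our probe measures how much one half $U'$ of this window helps the model to fill in the other half $U$:
$$f(t)=\log q(U\mid U',w_V)-\log q(U\mid w_V).$$
Each term is computed by unmasking $U$ from left to right. The probe is thus a sum of at most $2\ell$ log-probabilities with coefficients $\pm1$. The choices of $U$ and $V$, and a factor $\Theta$ used below, depend on the objective.

| Objective | $U$ | $V$ | $\Theta$ |
|---|---|---|---|
| Span masking | $w_{i:t}$ | all positions outside the window | $1$ |
| Next-word prediction | $w_{t:j}$ | empty | $1$ |
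| Independent masking | $w_{i:t}$ | each outside position with probability $1-p$ | $\min(p,1-p)^{-2\ell}$ |

**Theorem 3.3.** Let $\mathcal G$ be irreducible, and let $q$ have excess loss $\varepsilon$ under one of these objectives. For $t$ uniform in $\{1,\dots,L-1\}$,
$$\mathbb E\,|f(t)-\sigma D_\ell(t)|\le 4\Theta\varepsilon\ell+C\ell^{1/4}\sqrt{\log\ell}.$$
Moreover, $c\sqrt\ell\le\mathbb E D_\ell(t)\le C\sqrt\ell$ for $\ell\ge C$. Hence, if $\mathcal G$ is informative and $\ell\ge C$,
$$\frac{\mathbb E\,|f(t)/\sigma-D_\ell(t)|}{\mathbb E\,D_\ell(t)}\le C\Bigl(\Theta\varepsilon\sqrt\ell+\ell^{-1/4}\sqrt{\log\ell}\Bigr).$$

The bound does not depend on $L$. As the loss falls, depth becomes readable at longer and longer scales. This agrees qualitatively with the decline of probing accuracy with span length observed by Zhao et al. (2023). The theorem also covers autoregressive prediction, a setting they left open.

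## 4 Do Equally Good Grammars Parse Alike?

Let $\mathcal G'$ be any PCFG with $N'$ non-terminals, not necessarily irreducible. Let $P'$ be its law on sentences of length $L$, and assume $\Delta=\mathrm{KL}(P\,\|\,P')<\infty$. Given $w$, draw a parse $T'$ from the posterior of $\mathcal G'$. We measure its disagreement with the true tree by
$$\chi_k=\max\sum_r\mathrm{cross}(i_r,j_r),$$
where the maximum is over families of at most $k$ disjoint constituents $(i_r,j_r]$ of $T'$.

### 4.1 Crossing brackets cost likelihood

**Theorem 4.1.** If $\mathcal G$ is informative, then for every such $\mathcal G'$ and every $k\ge1$,
$$\mathbb E\chi_k\le\frac4\sigma\,\Delta+Ck\log(N'L).$$

*Proof sketch.* Under $\mathcal G'$, a constituent is independent of its context once its label and position are known. Declaring a span to be a constituent therefore discards all but $O(\log(N'L))$ of the information it shares with its context. By Theorem 3.1, that information grows linearly with the number of true constituents the span crosses. ∎

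In particular, if a polynomial-size grammar has the same sentence distribution as $\mathcal G$, even its worst constituent has only $O(\log L)$ crossings in expectation. If it loses $\varepsilon$ per word, the total over any $L/m$ disjoint constituents is $O(\varepsilon m+\log L)$ per constituent, again in expectation.

### 4.2 The condition and the rate are sharp

**Theorem 4.2.** Let $\mathcal G$ be irreducible, let $L$ be sufficiently large, and let $m$ be an integer with $\log^2L\le m\le L$. Put $k=\lfloor L/m\rfloor+2$. There is a PCFG $\mathcal G'$ with $O(L^3)$ non-terminals such that
$$\mathbb E\chi_k\ge\frac{cL}{\sqrt m},\qquad \Delta\le C\Bigl(\sigma+m^{-1/4}\sqrt{\log L}\Bigr)\,\mathbb E\chi_k.$$

This grammar generates consecutive blocks of $m$ words independently. For $\sigma>0$, it shows that the linear dependence on $\Delta$ in Theorem 4.1 is necessary. For $\sigma=0$ and $m=L$, it has $\mathbb E\chi_k=\Omega(\sqrt L)$ while $\Delta=o(\mathbb E\chi_k)$.

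Therefore, **an irreducible grammar satisfies a bound $\mathbb E\chi_k\le C(\Delta+k\log(N'L))$ against all competitors if and only if it is informative.**

### 4.3 Which grammars are informative?

Some condition is needed. If all pre-terminals emit the same distribution, the words are independent of the tree and $\sigma=0$. Let $h_n=H(|X_n|)+H(|Y_n|)$ be the sum of the entropies of the two lengths.

**Proposition 4.3.** Let $\mathcal G$ be irreducible.

1. $\mathcal G$ is informative if and only if $I_n>h_n$ for some $n$.
2. Adding binarized rules $S\to(\,S\,)$ and $S\to[\,S\,]$, with four new words and any positive probabilities summing to less than one, makes $\mathcal G$ informative. The other rules for $S$ are rescaled.
3. Among PCFGs on fixed sets of symbols, the informative ones form an open set.

By parts 2 and 3, there is a nonempty open set of informative grammars in which every rule has positive probability. For these grammars, every binary bracketing is a possible parse of every sentence.

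## 5 Related Works

**Transformers and grammars.** After Zhao et al. (2023), Allen-Zhu and Li (2023) and Parley (2026) gave further empirical evidence of parsing computations in trained models. Jerad et al. (2026) constructed looped, padded transformers that recognize all context-free languages. Parley et al. (2026) and Ren et al. (2026) analyzed learning on layered random grammars. These works concern particular networks or learning procedures. Our results apply to every accurate predictor, and to recursive grammars with unbounded random trees.

**Parsing by mutual information.** The idea of placing boundaries where mutual information is low goes back at least to Magerman and Marcus (1990). Wu et al. (2020), Hoover et al. (2021) and Li and Lu (2023) extract trees by perturbing the inputs of masked models.

The closest theory is that of Zhang and Hashimoto (2021). They relate MLM to structure learning in graphical models, and bound the error of mutual information estimates by the MLM loss. The last step of Theorem 3.3 follows the same idea. Their link between information and syntax is empirical, and Theorem 3.1 proves such a link for PCFGs.

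**Identifiability and information in trees.** Hsu et al. (2012) study identifiability of parsing models, and Cai and Shi (2026) study what different mask schedules identify. Additive information distances are classical for latent trees (Choi et al., 2011), where many samples share one tree. Here every sentence has its own tree and is observed once.

Sharan et al. (2018) use a small hidden state to bound the information between past and future. Movassagh and Shor (2016) compute square-root entanglement for colored bracket sequences, where the stack can be read from the string. Our proofs use the standard spine decomposition of branching processes (Kurtz et al., 1997) and a coding inequality in the style of Barron (1985).

## 6 Conclusion

For an informative PCFG, approximate distances in the parse tree are determined by the sentence distribution itself. Accurate predictors expose this structure at large scales, and accurate grammars of moderate size respect it. One constant, the information carried per node of a spine, decides whether likelihood constrains parsing in this way.

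## Limitation

The results are asymptotic and their constants depend on the grammar. They do not bound F1 scores, which are dominated by short spans. We have not checked our hypotheses for a treebank grammar.

Our probe reads the outputs of several forward passes. It makes no claim about the hidden states of one pass, or about which algorithm the model runs. For independent masking with $\varepsilon>0$, we do not know whether the scale $\log(1/\varepsilon)$ can be improved to a power of $1/\varepsilon$.

# Appendix

## A Missing Proofs in Section 3

For random variables $\xi$ and $\Lambda\ge0$, write $\xi\lesssim\Lambda$ if
$$\Pr\bigl[|\xi|>C(\Lambda+u)\bigr]\le Ce^{-u}\quad\text{for all }u\ge0.$$
Let $\|\xi\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{|\xi|/a}\le2\}$.

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1). A sum of $k$ independent centered variables, each of norm at most $a$, exceeds $Ca(\sqrt{ku}+u)$ in absolute value with probability at most $2e^{-u}$. In particular, the sum has norm at most $Ca\sqrt k$.

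### A.1 Spines and loops

For $A,B\in\mathcal I$, let $M_{AB}$ be the expected number of children of $A$ labeled $B$. This matrix is irreducible. By (1), the branching process is almost surely finite and has infinite mean size. It is therefore critical, so $M$ has spectral radius one.

Let $r$ be a positive vector with $Mr=r$. Complete subtrees with a given root have total weight one, so the height-one contexts from $A$ to $B$ have total weight $M_{AB}$. Multiplying their weights by $r_B/r_A$ makes them the steps of an irreducible Markov chain on $\mathcal I$. Loops are the excursions of this chain from $S$, and along an excursion the factors cancel. This gives three facts.

- **(F1)** Loop weights sum to one, and $\tau_1$ has an exponential tail.
- **(F2)** The contexts of height $h$ with no $S$ strictly inside the spine have total weight at most $Ce^{-ch}$.
- **(F3)** $\mathbb E(2+|X_n|+|Y_n|)^{1/4}\le Cn$ for $n\ge1$.

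For (F3), condition on the rules and directions along the spine. There are $\tau_n$ side subtrees, and by (1) their lengths have bounded moments of order $1/4$. Now use subadditivity of $x^{1/4}$.

### A.2 Revealing a hidden variable

**Lemma A.1.** Let $W,Z$ be discrete random variables, and let $Q$ be the law of $W$. Suppose that
$$\Pr[W=w,Z=z]\le b\,R_z(w),$$
where $b\ge1$ and each $R_z$ has total mass at most one. Let $\nu$ be positive on the values of $Z$, with $\sum_z\nu(z)\le1$. With probability at least $1-2e^{-u}$,
$$|\log Q(W)-\log R_Z(W)|\le u+\log\frac b{\nu(Z)}.$$

*Proof.* The two nonnegative variables
$$\sum_z\frac{\nu(z)R_z(W)}{Q(W)}\qquad\text{and}\qquad\frac{\nu(Z)Q(W)}{\Pr[W,Z]}$$
have mean at most one. By Markov's inequality, both are at most $e^u$ with probability at least $1-2e^{-u}$. The first bound gives $R_Z(W)\le e^uQ(W)/\nu(Z)$. The second gives $Q(W)\le e^ubR_Z(W)/\nu(Z)$. ∎

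The hypothesis passes to marginals of $W$, and a conditional pmi is a signed sum of four log-marginals. So when the $R_z$ are probability laws,
$$\mathrm{pmi}^{Q}-\mathrm{pmi}^{R_Z}\lesssim\log\frac b{\nu(Z)}.\tag{2}$$
The superscript names the law used to evaluate the pmi at the realized $W$.

### A.3 Independent loops

Let $\iota_n=\mathrm{pmi}(X_n;Y_n)$, so that $\mathbb E\iota_n=I_n$. Put $\iota_0=\tau_0=0$.

**Lemma A.2.** The limit $\kappa$ exists and is finite, and
$$0\le I_n-\kappa n\le h_n\le C\log(n+1).\tag{3}$$
For $u\ge1$, with probability at least $1-Ce^{-u}$,
$$|\iota_n-\sigma\tau_n|\le C(\sqrt{nu}+u).\tag{4}$$

*Proof.* **One loop.** Let $Z$ list the rules and directions along the spine. Given $Z$, the two strings are independent. Apply (2) with the conditional laws, $b=1$ and $\nu(Z)=C^{-\tau_1}$. This gives $\iota_1\lesssim\tau_1$, and so $\|\iota_1\|_{\psi_1}\le C$ by (F1).

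**The mean.** Data processing gives $I_{m+n}\le I_m+I_n$. Hence the limit exists and $\kappa=\inf_nI_n/n$.

Split $kn$ loops into $k$ blocks of size $n$. The left strings of the blocks are determined by $X_{kn}$ and their lengths, and likewise on the right. Therefore $kI_n\le I_{kn}+kh_n$. Dividing by $k$ and letting $k\to\infty$ gives $I_n\le\kappa n+h_n$.

Any integer variable $J\ge0$ has $H(J)\le2\,\mathbb E\log(J+2)$. With (F3) and Jensen's inequality, this completes (3).

**Splitting.** Divide $n$ loops into $k$ consecutive nonempty blocks of at most $a$ loops each. Let block $e$ have strings $X^{(e)},Y^{(e)}$ and pmi $\iota^{(e)}$.

Apply Lemma A.1 three times, with $W$ equal to $X_n$, to $Y_n$ and to $(X_n,Y_n)$. Each time, let $Z$ list the lengths of the block strings in $W$. Take $R_z(w)=\Pr[W=w,Z=z]$, $b=1$ and $\nu(z)=\prod_e(z_e+2)^{-2}$. Since $R_Z(W)$ is the product of the block probabilities,
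$$\iota_n-\sum_e\iota^{(e)}\lesssim\Lambda,\qquad\Lambda=\sum_e\log\bigl(2+|X^{(e)}|+|Y^{(e)}|\bigr).$$
Independence and (F3) give $\mathbb E\exp(\Lambda/4)\le(Ca)^k$. Hence, with constants independent of $k$,
$$\iota_n-\sum_e\iota^{(e)}\lesssim k\log(a+1).\tag{5}$$

**A norm bound.** Bisect the loops recursively, as evenly as possible. Then $\iota_n$ is the sum of the $n$ single-loop terms and one error term for each bisection.

At level $v\le\lceil\log_2n\rceil$ there are at most $2^v$ error terms. They depend on disjoint sets of loops, so they are independent. By (5), each has norm at most $C\log(2+n/2^v)$. Center all the terms, apply Bernstein's inequality at each level, and use (3):
$$\|\iota_n-\kappa n\|_{\psi_1}\le C\sqrt n+C\sum_v2^{v/2}\log(2+n/2^v)\le C\sqrt n.\tag{6}$$

**The tail.** Use $k=\min(n,\lceil u\rceil)$ blocks of size at most $a=\lceil n/k\rceil\le n/u+1$. By (5), (6) and Bernstein's inequality, with probability at least $1-Ce^{-u}$,
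$$|\iota_n-\kappa n|\le C\bigl(\sqrt a(\sqrt{ku}+u)+k\log(a+1)+u\bigr)\le Cu\sqrt a\le C(\sqrt{nu}+u).$$
By (F1), the same bound holds for $|\tau_n-n\mathbb E\tau_1|$. Together these give (4). ∎

### A.4 Proof of Theorem 3.1

We first treat a whole constituent.

**Lemma A.3.** Draw a tree from $A\in\mathcal I$ conditioned on having $m$ words. Fix $0<t<m$ and $u\ge0$, and put $D=D(0,t,m)$ and $\lambda=u+\log m$. With probability at least $1-Ce^{-u}$,
$$|\mathrm{pmi}(w_{0:t};w_{t:m})-\sigma D|\le C(\sqrt{D\lambda}+\lambda).$$

*Proof.* **Decomposition.** The path from the root to the node that splits at $t$ has $D$ nodes. Cut the tree at the first and last occurrences of $S$ on this path. This gives an upper context, then $n$ loops with $0\le n\le m$, then a lower tree. If $S$ does not occur, take $n=0$ and let the lower tree be the whole tree. Accordingly,
$$w_{0:t}=x\,X_n\,x',\qquad w_{t:m}=y'\,Y_n\,y.$$

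Let $\gamma$ consist of two lists, giving the rules and directions on the path above the loops and below them. It contains $g=D-\tau_n$ rules, including the one that splits at $t$. Let $\mathrm{wt}(\gamma)$ be the product of their probabilities. The strings $x,x',y',y$ come from four disjoint groups of subtrees hanging from $\gamma$.

The tree is determined by $\gamma$, these subtrees and the loops. By (1), its probability is at most
$$Cm^{3/2}\,\mathrm{wt}(\gamma)\prod\mathrm{wt}(\text{subtrees})\prod\mathrm{wt}(\text{loops}).\tag{7}$$

**The two ends are short.** Applying (F2) to the two lists shows that the $\gamma$ with $g\ge h$ have total weight at most $Ce^{-ch}$. Summing (7), including over $n\le m$, gives $\Pr[g\ge h]\le Cm^{5/2}e^{-ch}$. Thus $g\lesssim\log m$.

**The loops are typical.** For each $n$, let $E_n$ be any event about $n$ loops. Summing (7) shows that the loops of the tree lie in the corresponding $E_n$ with probability at most
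$$Cm^{3/2}\sum_{n\le m}\Pr\nolimits_{\mathrm{iid}}[E_n].$$
Let $E_n$ be the failure of (4) with parameter $u+3\log m$. Since $n\le D$, with probability at least $1-Ce^{-u}$,
$$|\iota_n-\sigma\tau_n|\le C(\sqrt{D\lambda}+\lambda).$$
Here $\iota_n$ is the pmi function of $n$ independent loops, evaluated at the loops of the tree.

**Comparison.** Let $Z=(\gamma,n,|x|,|x'|,|y'|,|y|)$. Define a law $R_z$ on pairs of strings as follows. Draw the subtrees hanging from $\gamma$ independently, conditioned on the four lengths. Draw $n$ independent, unconditioned loops. Output $(xX_nx',\,y'Y_ny)$.

By (7), Lemma A.1 applies with $b=Cm^{3/2}$. We may take $\nu(z)=C^{-g}(m+1)^{-5}$.

Under $R_z$, the pairs $(x,x')$, $(y,y')$ and $(X_n,Y_n)$ are independent. Each output string determines its three factors, because the outer lengths are fixed. So the pmi under $R_Z$ is exactly $\iota_n$, and (2) gives
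$$\mathrm{pmi}(w_{0:t};w_{t:m})-\iota_n\lesssim g+\log m.$$
Combining the three estimates with $D=\tau_n+g$ proves the lemma. ∎

Now fix $i<t<j$ and $V$. The constituents that straddle $t$ form a chain. Let $F$ be the smallest one not contained in $(i,j]$, and let $|F|$ be its length. If the window is the whole sentence, put $|F|=L$. Since $|F|\le L$, the next lemma implies Theorem 3.1.

**Lemma A.4.** Let $u\ge0$, $D=D(i,t,j)$ and $\lambda=u+\log|F|$. With probability at least $1-Ce^{-u}$,
$$|\mathrm{pmi}_V(i,t,j)-\sigma D|\le C(\sqrt{D\lambda}+\lambda).$$

*Proof.* The whole-sentence case is Lemma A.3. Otherwise, let $Z$ record the span, rule and split point of $F$. There are $O(m^2)$ possible values with $|F|=m$, so we may take $\nu(Z)=c|F|^{-4}$. Let $R_z$ be the conditional law given $Z=z$, with $b=1$.

Either $F$ splits at $t$ and $D=0$, or one child $E$ of $F$ straddles $t$ and lies inside the window. In both cases, $Z=z$ holds exactly when $T$ has a node with the recorded span, rule and split point. So under $R_z$ three pieces are independent: the two child subtrees of $F$ and the context outside $F$. The conditional pmi under $R_z$ is the sum of their contributions.

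A piece that misses either half of the window contributes zero. A child other than $E$ lies on one side of $t$, so it contributes zero. Since $F$ straddles $t$ and leaves the window, it covers an entire half of the window. So the outer context also contributes zero.

Only $E$ remains, if it exists. It is disjoint from $V$, and its subtree is drawn from its label conditioned on its length. The depth of $t$ in this subtree is $D$. Apply Lemma A.3 conditionally on $Z$, and then (2). ∎

Let $u^*$ be the least $u\ge0$ for which the inequality in Lemma A.4 holds. Then $\mathbb Eu^*\le C$. By Cauchy–Schwarz,
$$\mathbb E|\mathrm{pmi}_V(i,t,j)-\sigma D|\le C\Bigl(\sqrt{\mathbb ED\cdot\mathbb E\log|F|}+\mathbb E\log|F|\Bigr).\tag{8}$$
This remains true when $(i,t,j,V)$ is random and independent of $T$.

### A.5 Proof of Corollary 3.2

The chain rule gives
$$\mathrm{score}(i,j)=\mathrm{pmi}_\emptyset(0,i,j)+\mathrm{pmi}_{(0,i]}(i,j,L),$$
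where a term with an empty half is zero. Part 1 follows from Theorem 3.1 and a union bound. Since $\sigma>0$, it implies
$$d(i,j)\le\frac2\sigma\,\mathrm{score}(i,j)+C\log L.\tag{9}$$

For a fixed span, let $Z$ be its label if it is a constituent, and a dummy value otherwise. Given a label, the span is independent of its context. By (2) and a union bound, with probability $1-O(L^{-2})$ all true constituents have score at most $C\log L$.

The true bracketing then has estimated scores at most $\eta+C\log L$. So the chosen bracketing has true scores at most $2\eta+C\log L$. Now apply (9) and $\mathrm{cross}\le d$. Single words cross nothing. ∎

### A.6 Counting constituents

Let $N(m)$ be the expected number of constituents of $T$ with $m$ words.

**Lemma A.5.** For $2\le\ell\le L$,
$$\sum_mN(m)\min(m,\ell)\le CL\sqrt\ell.$$
If also $\ell\ge C$, then
$$\sum_{m\le\ell}(m-1)N(m)\ge cL\sqrt\ell.$$

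*Proof.* Let $K_A(m)$ be the total weight of contexts from $S$ to $A$ with $m$ words, and let $K=\sum_AK_A$. Fill the open leaf with one fixed finite tree, of length $m_A$. This maps these contexts injectively to trees with $m+m_A$ words and one marked in-terminal node. Hence
$$K_A(m)\le C(m+m_A)\,z_S(m+m_A)\le C(m+1)^{-1/2}.$$
It follows that
$$N(m)=\frac{\sum_AK_A(L-m)z_A(m)}{z_S(L)}\le CL^{3/2}(L-m+1)^{-1/2}m^{-3/2}.$$
In the first sum of the lemma, the terms with $m\le L/2$ contribute $O(L\sqrt\ell)$. The others contribute $O(\ell\sqrt L)$, which is no larger.

For the lower bound, count the in-terminal nodes of trees with $m$ words:
$$(m-1)z_S(m)=\sum_{k=2}^m\sum_AK_A(m-k)z_A(k).$$
For large $m$, the left side is at least $cm^{-1/2}$. The terms with $k>k_0$ contribute at most $C(mk_0)^{-1/2}+C/m$. So for a large constant $k_0$ and all large $m$,
$$\sum_{k=2}^{k_0}K(m-k)\ge cm^{-1/2}.$$
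Use this with $L-m$ in place of $m$. For $\ell/4\le m\le\ell/2$ it gives $\sum_{k=2}^{k_0}N(m+k)\ge cLm^{-3/2}$. Multiply by $m$ and sum over this range. Each value of $N$ occurs at most $k_0$ times, which proves the claim. ∎

### A.7 Proof of Theorem 3.3

**Typical depth.** A constituent of length $m$ is counted in $D_\ell(t)$ for at most $\min(m,\ell)$ gaps $t$. If $m\le\ell$, it is counted for exactly $m-1$ gaps. Lemma A.5 gives both bounds on $\mathbb ED_\ell(t)$, with the upper bound valid for all $\ell\ge2$.

**Error of the exact pmi.** A node can serve as $F$ only if $t$ is its split point or lies inside a child with at most $2\ell$ words. So it serves for at most $4\ell+1$ gaps. By Lemma A.5, the expected number of constituents with at least $x$ words is at most $CL/\sqrt x$.

Hence $\Pr[|F|\ge x]\le C\ell/\sqrt x$ for $x>2\ell$, and so $\mathbb E\log|F|\le C\log\ell$. By (8),
$$\mathbb E|\mathrm{pmi}_V(i,t,j)-\sigma D_\ell(t)|\le C\ell^{1/4}\sqrt{\log\ell}.\tag{10}$$

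**Error of the model.** If $q=P$, then $f(t)=\mathrm{pmi}_V(i,t,j)$. In general, fix $t$ and $V$. Each of the two terms of $f(t)$ differs from its exact value by a log-likelihood ratio $\xi=\log(P(U\mid\cdot)/q(U\mid\cdot))$.

The mean of $\xi$ is the sum of the excess losses on the masks used, each of which is nonnegative. Markov's inequality gives $\Pr[\xi<-u]\le e^{-u}$, so $\mathbb E|\xi|\le\mathbb E\xi+2$. It remains to sum the excess losses over $t$.

- *Span masking.* Position $s$ is predicted with $k=t-s+1\le\ell$ and with $k=t-s+1+\ell$. As $t$ varies, each pair $(s,k)$ occurs at most once. The total is at most $2\ell L\varepsilon$.
- *Next-word prediction.* The same argument applies with $k=s-t$ and $k=s-t+\ell$.
- *Independent masking.* Outside the window, the mask has its training distribution. The pattern required inside has probability at least $1/\Theta$. So each use of position $s$ costs, on average over $V$, at most $\Theta$ times the training excess loss at $s$. Each position is used at most $2\ell$ times. The total is at most $2\ell L\Theta\varepsilon$.

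Dividing by $L-1$ gives $\mathbb E|f(t)-\mathrm{pmi}_V(i,t,j)|\le4\Theta\varepsilon\ell+4$. Together with (10), this proves the theorem. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1

Let $z=\{(A_r,i_r,j_r)\}$ range over families of at most $k$ disjoint spans labeled by in-terminals of $\mathcal G'$. There are at most $\Gamma=(N'L^2+1)^k$ such families.

Condition $\mathcal G'$ on its tree containing $z$. The contents of the spans and the remaining words $w_{\rm rest}$ are then independent. Hence
$$P'(w)\,P'(z\subseteq T'\mid w)\le R^z(w_{\rm rest})\prod_rR_{A_r}(w_{i_r:j_r}).\tag{11}$$
Here $R^z$ is a probability law, and $R_A$ is the law of the yield of $A$ given its length.

Put $\delta=L^{-2}$. Each of the following three statements fails with probability at most $\delta$.

1. Every family $z\subseteq T'$ has $P'(z\subseteq T'\mid w)\ge\delta/\Gamma$.
2. Every labeled span has $R_A(w_{i:j})\le(N'L^2/\delta)\,P(w_{i:j})$.
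3. Every family has $R^z(w_{\rm rest})\prod_rP(w_{i_r:j_r}\mid w_{j_r:L})\le(\Gamma/\delta)\,P(w)$.

The first is a union bound over families of small posterior probability. The other two follow from Markov's inequality and a union bound. For the third, the left side has total mass at most one as a function of $w$: sum out the spans from left to right, and then sum out $w_{\rm rest}$.

Substitute these three bounds into (11), using
$$P(w_{i:j})=P(w_{i:j}\mid w_{j:L})\,e^{-\mathrm{pmi}_\emptyset(i,j,L)}.$$
For every family $z\subseteq T'$, we obtain
$$\sum_r\mathrm{pmi}_\emptyset(i_r,j_r,L)\le\log\frac{P(w)}{P'(w)}+Ck\log(N'L).$$
The mirror argument gives the same bound for $\sum_r\mathrm{pmi}_\emptyset(0,i_r,j_r)$.

By Theorem 3.1, with probability $1-O(L^{-2})$, all triples satisfy $D\le(2/\sigma)\,\mathrm{pmi}_\emptyset+C\log L$. Since $\mathrm{cross}\le d$, with probability $1-O(L^{-2})$,
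$$\chi_k\le\frac4\sigma\log\frac{P(w)}{P'(w)}+Ck\log(N'L).$$
Finally, $\chi_k\le L^2$ always, and the positive part of $\log(P(w)/P'(w))$ has mean at most $\Delta+1$. Taking expectations proves the theorem. ∎

### B.2 Proof of Theorem 4.2

For an offset $o\in\{0,\dots,m-1\}$, cut the sentence at all interior gaps $t\equiv o\pmod m$. This gives at most $k$ blocks. Let $P'$ be the product of their marginals under $P$.

**The grammar.** For each block $J$ and each labeled span $(A,a,b)$ that can occur in $T$ and meets $J$, create a symbol that generates the words in $(a,b]\cap J$.

- If this intersection is one word, the symbol is a pre-terminal. It emits the conditional law of that word given $(A,a,b)$.
- Otherwise, consider the lowest node at or below $(A,a,b)$ that covers the intersection. The symbol rewrites as the symbols of that node's two labeled child spans, with their conditional probability given $(A,a,b)$.

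Given the two labeled child spans, their subtrees are independent. By induction on the size of the intersection, each symbol generates the correct marginal. Join the symbols $(S,0,L)$ of the blocks by deterministic binary rules. The resulting PCFG has $O(L^3)$ non-terminals and sentence law $P'$. Every block of two or more words is always a constituent.

**The offset.** Let $\beta(o)$ be the expected total number of crossings of the blocks, so $\beta(o)\le\mathbb E\chi_k$. Let
$$\alpha(o)=\sum_{\text{cuts }t}\mathbb E\,D\bigl(0,t,\min(t+m,L)\bigr).$$
Over all offsets, a constituent of length $m'$ is counted in $\alpha$ at most $\min(m',m)$ times. If $m'\le m/2$, it straddles a cut for $m'-1$ offsets. It then crosses at least one of the two adjacent blocks, since it is not the whole sentence.

By Lemma A.5, the average of $\alpha(o)$ is at most $CL/\sqrt m$, and the average of $\beta(o)$ is at least $cL/\sqrt m$. Hence some offset satisfies
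$$\beta\ge c\bigl(\alpha+L/\sqrt m\bigr).\tag{12}$$

**The divergence.** By the chain rule,
$$\Delta=\sum_{\text{cuts }t}\mathbb E\,\mathrm{pmi}_\emptyset\bigl(0,t,\min(t+m,L)\bigr).$$
There are at most $2L/m$ cuts. By (8) and Cauchy–Schwarz,
$$\Delta\le\sigma\alpha+C\sqrt{\alpha\,\tfrac Lm\log L}+C\,\tfrac Lm\log L.$$
Put $\zeta=m^{-1/4}\sqrt{\log L}\le1$. By (12), $\alpha\le C\beta$ and $(L/m)\log L\le C\zeta^2\beta$. Therefore $\Delta\le C(\sigma+\zeta)\beta$. ∎

### B.3 Proof of Proposition 4.3

**Part 1.** Use (3). If $I_n>h_n$, then $\kappa>0$. If $\kappa>0$, then $I_n\ge\kappa n>h_n$ for large $n$.

**Part 2.** For $e=1,2$, binarize the new rules as $S\to O_eS_e$ and $S_e\to SC_e$, where $O_e$ and $C_e$ emit the brackets. The grammar remains irreducible.

A loop through $S_e$ yields exactly one opening bracket and its closing partner. Every other loop yields two well-bracketed strings. So cancelling matched brackets in either $X_n$ or $Y_n$ reveals the sequence of types of the bracket loops.

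Hence $I_n$ is at least the entropy of this sequence. Its expected length is a positive multiple of $n$. Given the length, its entries are independent with a fixed non-degenerate law. Thus $I_n\ge cn$.

**Part 3.** Let $\mathcal G_k\to\mathcal G$, with $\mathcal G$ informative. For large $k$, the grammar $\mathcal G_k$ contains all rules of $\mathcal G$, so it is irreducible. The constants below are uniform in large $k$.

*The critical forms converge.* Let $\rho_k$ and $y^k_A=y^k_A(\rho_k)$ be the parameters of Section 2.1 for $\mathcal G_k$. They satisfy
$$y^k_A=\sum_{B,C}\Pr\nolimits_k[A\to BC]\,y^k_B\,y^k_C.$$
Since $\rho_k\ge1$, each $y^k_A$ is at least the probability of one fixed finite tree, so $y^k_A\ge c$. It follows that $y^k_A\ge cy^k_B$ whenever $B$ is a possible child of $A$ in $\mathcal G$. So the values at in-terminals are all comparable, and $\rho_k\le Cy^k_A$. The branching rule gives $y^k_A\ge c(y^k_A)^2$ for some $A$. All the parameters are therefore bounded.

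Any limit point $(\bar\rho,\bar y)$ reweights $\mathcal G$ into a PCFG whose mean matrix has spectral radius one. This irreducible critical process has a branching rule, so it is almost surely finite and has infinite mean size. These two facts say that $y_A(\bar\rho)=\bar y_A$ and $y_A'(\bar\rho)=\infty$. Hence $\bar\rho=\rho$, and the limit is the critical form of $\mathcal G$.

*Lengths have uniform tails.* In the critical form of $\mathcal G_k$, fix $0<x<1$ and let $\phi_A=1-\mathbb E\,x^{\text{length of the yield of }A}$. Pre-terminals have $\phi_A=1-x$, and in-terminals satisfy
$$\phi_A=\sum_{B,C}\Pr[A\to BC]\,(\phi_B+\phi_C-\phi_B\phi_C).$$
Take the inner product with the positive left eigenvector of the mean matrix. The linear in-terminal terms cancel, leaving $\phi_B\phi_C=O(1-x)$ for the children of the branching rule.

The recursion also gives $\phi_A\ge c\phi_B$ for each possible child $B$ in $\mathcal G$. So the in-terminal values are comparable, and all are $O(\sqrt{1-x})$. Taking $x=1-1/m$ gives $\Pr[\text{length}\ge m]\le C/\sqrt m$.

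The spine chains converge to an irreducible chain, so $\mathbb E\tau_1$ stays bounded. Thus (F3), and with it $h_n\le C\log(n+1)$, holds uniformly in $k$.

*Conclusion.* With this uniform $C$, choose $n$ such that $I_n(\mathcal G)>C\log(n+1)$. The loop weights converge pointwise and sum to one, so the loop laws converge in total variation. Mutual information is lower semicontinuous. Hence $I_n(\mathcal G_k)>C\log(n+1)\ge h_n(\mathcal G_k)$ for large $k$, and part 1 applies. ∎
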